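\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\1{\mathbf 1}
\def\pf{\noindent\textbf{Proof.} }

\title{Global contraction and nearly linear time ML estimation in the directed graph model with beta-distributed edge-weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Bolla, Elbanna and Mala compute the ML estimate of a graph model with beta-distributed edge-weights by a fixed point iteration, which they prove to be a contraction in an unspecified neighborhood of the estimate. We show that it contracts the whole parameter space towards the estimate, and that the optimal global factor equals the spectral radius of the Jacobian at the estimate. This factor is the exact rate for almost every starting point, and it can be exponentially close to 1. We then give an iteration with the same order of cost per step whose geometric rate is bounded by an absolute constant. A variant of it finds the estimate from the sufficient statistics in time nearly linear in the number of vertices.

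\noindent\textbf{Keywords}: ML estimation, digamma function, global convergence, optimal rate, preconditioning

\noindent\textit{MSC2020}: 62F10, 65H10, 33B15.

\section{Introduction}\label{intro}

Exponential family random graphs with independent edges and vertex-specific parameters are treated, e.g., in \cite{CDS,HW,YLZ}. Their ML equation equates certain generalized degrees with their expectations, and it has to be solved numerically. For Bernoulli edges, the iteration of \cite{CDS} does this at a geometric rate from any starting point.

In the model of Bolla, Elbanna and Mala \cite{BEM}, the edge $i\to j$ of a graph on $n$ vertices has a beta-distributed weight with parameters $a_i$ and $b_j$. They write the ML equation as $\theta=f(\theta)$, see (\ref{f}) below, and prove the following about its solution $\hat\theta$.

\begin{proposition}[Theorems 2 and 3 of \cite{BEM}]\label{old}
There is a closed neighborhood of $\hat\theta$ on which $f$ is a contraction. From a particular constant vector lying below $\hat\theta$, the iterates of $f$ converge to $\hat\theta$ geometrically.
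\end{proposition}

Neither the size of the neighborhood nor the time needed to reach it is estimated there. We improve this result in two ways.

First, $f$ shrinks an explicit distance from $\hat\theta$ by the factor $\rho$ at \emph{every} point of the parameter space, where $\rho$ is the spectral radius of $f'(\hat\theta)$. No smaller factor is possible, even locally (Theorem~\ref{t2}). For weights with $B$ binary digits, $1-\rho$ can be $O(2^{-B})$.

Second, another iteration, also with $O(n^2)$ operations per step, reaches relative accuracy $\varepsilon$ in
$$O\big((B+\ln n)^2+\ln(1/\varepsilon)\big)$$
steps whenever the estimate exists. A variant needs only $O(n(B+\ln(n/\varepsilon))^4)$ operations altogether (Theorem~\ref{t3}). For fixed $B,\varepsilon$ and large $n$, this is less than one direct evaluation of $f$. The implied constants are absolute.

The closest general result that we know is that of Piotrowski and Cavalcante \cite{PC}: the iterates of a positive concave mapping with a fixed point converge geometrically from any starting point. Their contraction factor depends on a chosen compact set. Lower bounds for such mappings are in \cite{CS}, and multiplicatively convex mappings are studied in \cite{Lins}. Our key observation is that $f$ is convex in the coordinates $\psi(\theta)$ and concave in the coordinates $e^{\psi(\theta)}$, where $\psi$ is the digamma function. Together, these properties give the exact factor. For an i.i.d.\ Dirichlet sample, the analogue of $f$ is Minka's iteration \cite{Minka}; see also \cite{MPSB}.

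The second algorithm is an inexact Newton method, and it borrows several ideas. Monotone convergence of Newton's method for convex systems is classical \cite{OR}. Newton steps were combined with fast Laplacian solvers for matrix scaling in \cite{CMTV}. Comparing Laplacians by routing edges along paths is standard in preconditioning \cite{BH}, and low rank approximation of smooth kernels underlies the fast multipole method \cite{GR}.

Section~\ref{model} describes the model and bounds the estimate in terms of the data. Section~\ref{alg} contains the two convergence theorems, and Section~\ref{appl} some consequences. The digamma inequalities are proved in Appendix A, the existence criterion in Appendix B, and the convergence theorems in Appendix C.

We count arithmetic operations, comparisons and evaluations of $\ln$, $\exp$, $\psi$, $\psi'$, $\psi^{-1}$ at unit cost; rounding errors are not considered. Scalar functions and inequalities are applied to vectors coordinate-wise.

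\section{The model and the existence of the ML estimate}\label{model}

Let $E$ be a set of $m$ ordered pairs $(i,j)$, $i\ne j$, from $\{1,\dots,n\}$. For $(i,j)\in E$ we observe independent weights $w_{ij}\in(0,1)$ of distribution $\mathrm{Beta}(a_i,b_j)$. Put $\theta=(a_1,\dots,a_n,b_1,\dots,b_n)$.

Let $H$ be the bipartite graph on $\{1,\dots,2n\}$ that joins $i$ to $n+j$ for $(i,j)\in E$. We write $v\sim v'$ for adjacency and $d_v$ for the degrees in $H$, and we assume that $H$ is connected. The model of \cite{BEM} is the \emph{complete case}, where $E$ contains all pairs $i\neq j$; here connectedness means $n\ge3$.

The normalized sufficient statistics are
$$
r_i=-\frac1{d_i}\sum_{j:(i,j)\in E}\ln w_{ij},\qquad
r_{n+j}=-\frac1{d_{n+j}}\sum_{i:(i,j)\in E}\ln(1-w_{ij}).
$$
Put $M=\max_v r_v$. As $w(1-w)\le1/4$, we have $M\ge\ln2$. The log-likelihood is concave, and its stationary points are the fixed points of
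\begin{equation}\label{f}
f_v(\theta)=\psi^{-1}\Big[\frac1{d_v}\sum_{v'\sim v}\psi(\theta_v+\theta_{v'})-r_v\Big],\qquad v=1,\dots,2n .
\end{equation}

Define $\sigma\ge0$ by
$$
\sigma^2=\min\Big\{\sum_{(i,j)\in E}\big(\alpha_i(1-w_{ij})-\beta_jw_{ij}\big)^2:\ (\alpha,\beta)\in\R^{2n},\ \|(\alpha,\beta)\|_2=1\Big\}.
$$
If a nonzero vector makes this sum vanish, then by connectedness all its coordinates have the same strict sign. Hence $\sigma=0$ exactly when $w_{ij}=\alpha_i/(\alpha_i+\beta_j)$ on $E$ with positive $\alpha_i,\beta_j$. These matrices already appear in the description of the boundary of the mean parameter space in \cite[Appendix B]{BEM}. We need the following quantitative statement, proved in Appendix B.

\begin{theorem}\label{t1}
The ML equation has a solution $\hat\theta$ if and only if $\sigma>0$. The solution is unique, and
$$\frac1{2M}\le\hat\theta_v\le\frac{2m}{\sigma^2},\qquad v=1,\dots,2n.$$
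In the complete case, if $\sigma>0$ and the weights are integer multiples of $2^{-B}$, then $M\le B$ and $\sigma\ge2^{-12B}/(6\sqrt{2n})$.
\end{theorem}

From now on we assume $\sigma>0$. This has probability 1 if $H$ contains a cycle, as it does in the complete case.

\section{Iteration algorithms and their rates}\label{alg}

We use the coordinates $y=\psi(\theta)\in\R^{2n}$. Let $\hat y=\psi(\hat\theta)$, $T=\psi\circ f\circ\psi^{-1}$ and $u=1/\psi'$. The Jacobian $J=J(y)$ of $T$ is given by
\begin{equation}\label{J}
(Jx)_v=\frac1{d_v}\sum_{v'\sim v}\frac{u(\theta_v)x_v+u(\theta_{v'})x_{v'}}{u(\theta_v+\theta_{v'})}.
\end{equation}
It is nonnegative, so $T$ is monotone. The vector $\kappa=(I-J)\1$ has coordinates
$$
\kappa_v=\frac1{d_v}\sum_{v'\sim v}K(\theta_v,\theta_{v'}),\qquad K(a,b)=1-\frac{u(a)+u(b)}{u(a+b)},
$$
which are positive by Lemma~\ref{lK}. Therefore $(I-J)^{-1}=\sum_{k\ge0}J^k$ is nonnegative too.

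Let $D$ be the diagonal matrix with entries $D_v=d_vu(\theta_v)$, and let $L=D(I-J)$. The matrix $DJ$ is symmetric and positive semidefinite, because each edge of $H$ contributes $(u(\theta_v)x_v+u(\theta_{v'})x_{v'})^2/u(\theta_v+\theta_{v'})$ to its quadratic form. Further,
\begin{equation}\label{L}
x^TLx=\sum_{(i,j)\in E}\frac{u(a_i)u(b_j)}{u(a_i+b_j)}(x_i-x_{n+j})^2+\sum_vD_v\kappa_vx_v^2 .
\end{equation}

Both convergence theorems rest on the fact that a single Jacobian controls $T$ globally, from both sides.

\begin{proposition}\label{two}
The coordinates of $T$ are convex, and for all $y,h\in\R^{2n}$,
\begin{equation}\label{sand}
J(y)h\ \le\ T(y+h)-T(y)\ \le\ \ln\big(\1+J(y)(e^h-\1)\big).
\end{equation}
\end{proposition}

\pf Apply Lemma~\ref{lPsi} to each term $\psi(\theta_v+\theta_{v'})$ of $T_v$ and average over $v'\sim v$. For the upper bound, also use the concavity of the logarithm. $\square$

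\subsection*{The iteration of $f$}

Let $P=J(\hat y)$, and let $\rho\in(0,1)$ be its spectral radius. The matrix $P$ is similar to $f'(\hat\theta)$. It is irreducible, and it is self-adjoint for the inner product
$$\langle x,x'\rangle=\sum_vd_vu(\hat\theta_v)x_vx'_v .$$
Let $\varphi>0$ be its Perron vector, with $\langle\varphi,\varphi\rangle=1$. We measure the distance from $\hat\theta$ by
$$
\Delta(\theta)=\langle\chi(z),\chi(z)\rangle^{1/2},\qquad z=\psi(\theta)-\psi(\hat\theta),\qquad \chi(t)=\max\{-t,e^t-1\}.
$$
Since $\psi'(t)>1/t$, this controls the relative errors:
\begin{equation}\label{rel}
|\ln(\theta_v/\hat\theta_v)|\le|z_v|\le\chi(z_v).
\end{equation}

\begin{theorem}\label{t2}
Let $\theta^{(0)}>0$ be arbitrary, $\theta^{(k+1)}=f(\theta^{(k)})$, and $z_k=\psi(\theta^{(k)})-\psi(\hat\theta)$.
\begin{itemize}
\item[(i)] For every $k\ge0$,
$$P^kz_0\le z_k\le\ln\big(\1+P^k(e^{z_0}-\1)\big).$$
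\item[(ii)] For every $\theta>0$,
$$\Delta(f(\theta))\le\rho\,\Delta(\theta).$$
The constant $\rho$ cannot be decreased on any neighborhood of $\hat\theta$.
\item[(iii)] We have $\rho^{-k}z_k\to c\varphi$, where $\langle\varphi,z_0\rangle\le c\le\langle\varphi,e^{z_0}-\1\rangle$. Moreover, $c\ne0$ for almost every $\theta^{(0)}$, and for every $\theta^{(0)}\ne\hat\theta$ with $\theta^{(0)}\le\hat\theta$ or $\theta^{(0)}\ge\hat\theta$.
\end{itemize}
\end{theorem}

The proof is in Appendix C. Next we estimate $\rho$.

\begin{proposition}\label{gap}
For every $v$,
$$
\frac{\sigma^2}{48mM}\le1-\rho\le\frac2{d_v}\sum_{v'\sim v}\frac{\hat\theta_{v'}}{\hat\theta_v+\hat\theta_{v'}}\le2r_v .
$$
Also, $1-\rho\le2m/\sum_vd_vu(\hat\theta_v)$.
\end{proposition}

\pf By Theorem~\ref{t1} and (\ref{K1}), $\kappa_v\ge\sigma^2/(48mM)$ at $\hat y$, and $\rho$ is at most the largest row-sum of $P$. The next two inequalities follow from $\rho\ge P_{vv}$, (\ref{K2}) and the ML equation. For the last one, take the Rayleigh quotient of $I-P$ at $\1$. Its numerator is $\sum_E K(\hat a_i,\hat b_j)(u(\hat a_i)+u(\hat b_j))$, which is at most $2m$ by (\ref{K1}) and $u(t)<t$. $\square$

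\medskip
Thus the iteration of $f$ is slow if a single $r_v$ is small, or if the estimates are large on average. By Theorem~\ref{t2}(iii), almost no starting point improves its rate.

\subsection*{An iteration with a universal rate}

Write $q=q(y)=T(y)-y$, and call $y$ a \emph{subsolution} if $q(y)\ge0$. The series of $\psi$ gives $\psi(2t)-\psi(t)\ge1/(2t)$, so
\begin{equation}\label{start}
y^\circ=\psi\big(1/(2M)\big)\1
\end{equation}
is a subsolution. The next statement gives a computable error bound at any subsolution, and tells how accurately the linearized equation has to be solved.

\begin{proposition}\label{step}
Let $y$ be a subsolution, $\omega=\|\hat y-y\|_\infty$ and $h=(I-J)^{-1}q$. Then $y\le\hat y$ and
\begin{equation}\label{cert}
1-e^{-\omega}\le\|h\|_\infty\le\omega .
\end{equation}
If $\delta>0$ and $x$ satisfies
\begin{equation}\label{test}
|(I-J)x-q|\le\delta\kappa,
\end{equation}
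then $\|x-h\|_\infty\le\delta$, the point $y^+=y+x-\delta\1$ is a subsolution, and
\begin{equation}\label{prog}
\|\hat y-y^+\|_\infty\le\omega-1+e^{-\omega}+2\delta .
\end{equation}
\end{proposition}

\pf Put $z=\hat y-y$. Since $T(\hat y)-T(y)=z-q$, (\ref{sand}) gives
$$Jz\le z-q\le\ln\big(\1+J(e^z-\1)\big).$$
The first inequality yields $z\ge h\ge0$. The second yields
$$(I-J)(e^z-\1)\le e^z-e^{z-q}\le e^\omega q,$$
so $h\ge e^{-\omega}(e^z-\1)$. This proves (\ref{cert}). As $t-e^{-\omega}(e^t-1)$ increases on $[0,\omega]$, we also get $z-h\le(\omega-1+e^{-\omega})\1$.

Multiplying the two inequalities in (\ref{test}) by $(I-J)^{-1}$ gives $|x-h|\le\delta\1$. By (\ref{sand}) and (\ref{test}),
$$q(y^+)\ge q-(I-J)x+\delta\kappa\ge0 .$$
So $y^+$ is a subsolution, and $0\le\hat y-y^+\le z-h+2\delta\1$. $\square$

\medskip
For the rest of this section we are in the complete case. Given $\theta$, sort the $a_i$'s and the $b_j$'s decreasingly, breaking ties arbitrarily. Let $I_0$ consist of the index of the first $a_i$ and the indices of the first two $b_j$'s. Put $E^+=E\cup\{(i,i):i\notin I_0\}$, and define the symmetric matrix $S$ by
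\begin{equation}\label{S}
x^TSx=\sum_{(i,j)\in E^+}\min\{u(a_i),u(b_j)\}(x_i-x_{n+j})^2+\sum_vD_v\kappa_vx_v^2 .
\end{equation}

\begin{proposition}\label{prec}
For every $\theta>0$ we have $L\preceq S\preceq40L$ in the positive semidefinite order. Given $\kappa$ and the sorted coordinates of $\theta$, a linear system with matrix $S$ can be solved in $O(n)$ operations.
\end{proposition}

\pf Define $S_0$ by (\ref{S}) with $E$ in place of $E^+$. By Lemma~\ref{lu}, $u(a+b)$ lies between $u(\max\{a,b\})$ and four times this value. So (\ref{L}) gives $L\preceq S_0\preceq4L$.

For $i\notin I_0$, let $i'$ be the immediate predecessor of $i$ in the order of the $a$'s. Let $j\ne i'$ be the index of one of the first two $b$'s. Then $(i,j)$, $(i',j)$, $(i',i)$ belong to $E$ and form a path from $i$ to $n+i$ in $H$. Their coefficients in (\ref{S}) are at least that of $(i,i)$. By the Cauchy--Schwarz inequality, the term of $(i,i)$ is at most three times the sum of their terms. Any one of the three edges, together with its position in the path, determines $i$. So no edge is used more than three times, and $S_0\preceq S\preceq10S_0$.

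Now define $S_*$ by (\ref{S}) with all $n^2$ pairs. It differs from $S$ by at most three rank-one terms. By the Sherman--Morrison--Woodbury formula, it suffices to solve systems with $S_*$. Order the $2n$ indices by increasing $\theta_v$, and let $s(v)\in\{a,b\}$ be the side of $v$ in $H$. If $v$ precedes $v'$, then $S_*(v',v)$ is $-u(\theta_v)$ for opposite sides and 0 for equal sides.

Perform Gaussian elimination in this order. We claim that every Schur complement has entries $S_*(v,v')-Q(s(v),s(v'))$ with a symmetric $2\times2$ matrix $Q$. Initially $Q=0$. If the claim holds at some stage, then the entries below the next pivot depend only on the side of their row, so the rank-one update preserves the form. Hence each elimination costs $O(1)$, and each column of the unit triangular factor is described by two numbers. The forward and backward substitutions take $O(n)$ operations with one running sum for each side. $\square$

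\medskip
A \emph{$\delta$-step} at a subsolution $y$ is the following. Starting from $x=0$, repeat
\begin{equation}\label{sweep}
x\leftarrow x+S^{-1}(Dq-Lx)
\end{equation}
until (\ref{test}) holds, and then replace $y$ by $y+x-\delta\1$. By a \emph{sweep} we mean either one execution of (\ref{sweep}) with the test (\ref{test}), or the computation of $q,J,\kappa,S$ at a new point. A sweep costs $O(n^2)$ operations, as does an evaluation of $f$.

\medskip\noindent\textbf{Algorithm.} The input is $r_1,\dots,r_{2n}$ and $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item Start at $y^\circ$ and make $\frac1{50}$-steps. The first time that the final $x$ of a step has $\|x\|_\infty\le\frac13$, leave $y$ unchanged and go to stage 2.
\item Put $\eta=\frac12$. While $\eta>\varepsilon$, make an $(\eta^2/4)$-step and replace $\eta$ by $\eta^2$. Return $\theta=\psi^{-1}(y)$.
\end{enumerate}

\begin{theorem}\label{t3}
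In the complete case, let $\Lambda=M+\ln n+\ln(1+\max_v\hat\theta_v)$.
\begin{itemize}
\item[(i)] The algorithm stops after $O(\Lambda^2+\ln(1/\varepsilon))$ sweeps, and its output satisfies $e^{-\varepsilon}\hat\theta\le\theta\le\hat\theta$.
\item[(ii)] A deterministic variant gives the same guarantee with $O\big(n(\Lambda+\ln(1/\varepsilon))^4\big)$ operations altogether.
\end{itemize}
If the weights are integer multiples of $2^{-B}$, then $\Lambda=O(B+\ln n)$. All implied constants are absolute, and $\Lambda$ need not be known.
\end{theorem}

The proof is in Appendix C. Part (i) says that $k$ sweeps achieve accuracy $\exp(C\Lambda^2-k/C)$ with an absolute constant $C$. So the data and $n$ affect only the prefactor of the geometric bound.

\section{Applications}\label{appl}

\textit{Migration data.} Take the values in Table 1 of \cite{BEM} as $\hat\theta$. For Turkey $\hat b\approx146175.8$, while the mean of $\hat a_i$ over the other 33 countries is about $0.3203$. Proposition~\ref{gap} gives $1-\rho<4.4\cdot10^{-6}$. By Theorem~\ref{t2}(iii), the iteration of $f$ asymptotically needs more than $500\,000$ steps per decimal digit. This holds for the starting point of \cite{BEM} and for almost every other one.

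\textit{An exponential gap.} Suppose that the weights are multiples of $2^{-B}$, $\sigma>0$, and all the weights in one column equal $2^{-B}$. Then $r_v\le2^{1-B}$ for that column, so $1-\rho\le2^{2-B}$. The iteration of $f$ asymptotically needs $\Omega(2^B)$ steps per digit. By Theorem~\ref{t3}, $O((B+\ln n)^2)$ sweeps plus $O(1)$ sweeps per digit suffice.

\textit{Dirichlet samples.} Lemma~\ref{lPsi} allows any number of variables. Hence the proof of Theorem~\ref{t2} also applies to Minka's iteration $\psi(\theta_v^{(k+1)})=\psi(\sum_{v'}\theta^{(k)}_{v'})-r_v$ whenever it has a fixed point. One takes $d_v=1$ in the inner product. Then $P$ has rank one, and the optimal global factor is $\rho=\sum_vu(\hat\theta_v)/u(\sum_v\hat\theta_v)$.

\section*{Appendix}

\subsection*{A. Inequalities for the digamma function}

We use the standard facts $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ and $\ln x-1/x<\psi(x)<\ln x$ for $x>0$. We also use the inequality
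\begin{equation}\label{AW}
2\psi''(x)^2>\psi'(x)\psi'''(x),\qquad x>0,
\end{equation}
of Alzer and Wells \cite[Corollary 2.3]{AW}. In the first lemma, the convexity of $u$ is from \cite{BEM}, and the monotonicity in (b) is known from \cite{Alzer}. We include the short proofs.

\begin{lemma}\label{lu}
(a) The function $u=1/\psi'$ is strictly convex, $x^2/(1+x)<u(x)<x$, and $0<u'\le1$. The ratio $u(x)/x$ is strictly increasing.

(b) The function $xu'(x)/u(x)$ is decreasing and at most 2. Consequently, $u(2x)\le4u(x)$, and $u/u'$ is superadditive.
\end{lemma}

\pf (a) We have $u'=-\psi''/\psi'^2>0$, and $u''=(2\psi''^2-\psi'\psi''')/\psi'^3>0$ by (\ref{AW}). Comparing the series with an integral gives $1/x<\psi'(x)<1/x+1/x^2$. A convex function lying below $x$ has slope at most 1. The last assertion follows from strict convexity and $u(0+)=0$.

(b) The function in question is $-x\psi''(x)/\psi'(x)$, which is at most 2 by termwise comparison of the series. Recall that
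$$\psi'(x)=\int_0^\infty e^{-xt}\gamma(t)\,dt,\qquad\gamma(t)=\frac t{1-e^{-t}}.$$
So $-x\psi''(x)/\psi'(x)$ is the mean of the density proportional to $e^{-s}\gamma(s/x)$, $s>0$. The function $t\gamma'(t)/\gamma(t)=1-t/(e^t-1)$ is increasing. Therefore, for $x<x'$, the likelihood ratio $\gamma(s/x)/\gamma(s/x')$ increases in $s$, and the mean is larger at $x$ than at $x'$. Finally, $u(x)/x^2$ is nonincreasing and $u(x)/(xu'(x))$ is increasing, which gives the two consequences. $\square$

\begin{lemma}\label{lK}
For $a,b>0$ and $s=a+b$,
\begin{gather}
\frac{\min\{a,b,1\}}{6s}\le K(a,b)\le\frac2s,\label{K1}\\
1-\frac{u(a)}{u(s)}\le\frac{2b}s\le2\big(\psi(s)-\psi(a)\big).\label{K2}
\end{gather}
\end{lemma}

\pf With the increasing function $g(x)=u(x)/x$,
$$K(a,b)=\frac as\Big(1-\frac{g(a)}{g(s)}\Big)+\frac bs\Big(1-\frac{g(b)}{g(s)}\Big).$$
The upper bound in (\ref{K1}) follows from $1-g(x)/g(s)\le1-g(x)<1/x$. For the lower bound, let $a\le b$. The duplication formula $4\psi'(2a)=\psi'(a)+\psi'(a+\frac12)$ gives
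$$
\frac{g(a)}{g(s)}\le\frac{g(a)}{g(2a)}=\frac12+\frac{u(a)}{2u(a+\frac12)}\le\frac12+\frac a{2a+1}=1-\frac1{4a+2}.
$$
Hence $K(a,b)\ge a/((4a+2)s)\ge\min\{a,1\}/(6s)$.

For (\ref{K2}), with arbitrary $a,b$, use $u(s)-u(a)\le bu'(s)\le2bu(s)/s$ and $\psi(s)-\psi(a)\ge b\psi'(s)\ge b/s$. $\square$

\begin{lemma}\label{lPsi}
For $y\in\R^N$, $N\ge2$, put $\theta_i=\psi^{-1}(y_i)$, $s=\sum_i\theta_i$, $\Psi(y)=\psi(s)$ and $p_i=u(\theta_i)/u(s)$. Then $\Psi$ is convex, and $G(\zeta)=\exp\Psi(\ln\zeta)$ is concave on $(0,\infty)^N$. In particular, for all $h\in\R^N$,
$$
\sum_ip_ih_i\le\Psi(y+h)-\Psi(y)\le\ln\Big(1+\sum_ip_i(e^{h_i}-1)\Big).
$$
\end{lemma}

\pf As $d\theta_i/dy_i=u(\theta_i)$, we have $\partial_i\Psi=p_i$. By Lemma~\ref{lu}(a), $\sum_ip_i<1$. Differentiating once more,
$$
h^T\Psi''h=\sum_iu'(\theta_i)p_ih_i^2-u'(s)\Big(\sum_ip_ih_i\Big)^2 .
$$
For convexity we argue as for quasi-arithmetic means in \cite[Chapter III]{HLP}. By the Cauchy--Schwarz inequality,
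$$
u'(s)\Big(\sum_ip_ih_i\Big)^2\le\Big(\sum_iu'(\theta_i)p_ih_i^2\Big)\cdot\frac{\sum_iu(\theta_i)/u'(\theta_i)}{u(s)/u'(s)} .
$$
The last fraction is at most 1 by Lemma~\ref{lu}(b), so $\Psi$ is convex.

Next, put $V=\sum_ip_ih_i^2-(\sum_ip_ih_i)^2$. This is nonnegative, as $\sum_ip_i<1$. Since $u'(\theta_i)\le u'(s)\le1$, we get $h^T\Psi''h\le u'(s)V\le V$. Along the line $\zeta_i(t)=e^{y_i}(1+th_i)$,
$$\frac{d^2}{dt^2}G(\zeta(t))\Big|_{t=0}=e^{\Psi(y)}\big(h^T\Psi''h-V\big)\le0 .$$
Thus $G$ is concave. The two bounds of the lemma are the tangent plane inequalities of $\Psi$ at $y$ and of $G$ at $e^y$. $\square$

\subsection*{B. The boundary case and the proof of Theorem~\ref{t1}}

We use the notation of Section~\ref{alg}, Proposition~\ref{two} and the subsolution (\ref{start}); none of them requires $\hat\theta$ to exist. For any $\theta>0$ and $x=(\alpha,\beta)$, with $s_{ij}=a_i+b_j$,
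\begin{equation}\label{pair}
\begin{aligned}
\sum_vd_vx_vq_v=\sum_{(i,j)\in E}\Big\{&\alpha_i\big[\psi(s_{ij})-\psi(a_i)+\ln w_{ij}\big]\\
&+\beta_j\big[\psi(s_{ij})-\psi(b_j)+\ln(1-w_{ij})\big]\Big\}.
\end{aligned}
\end{equation}
Let $\mathrm{KL}(p,w)=p\ln\frac pw+(1-p)\ln\frac{1-p}{1-w}$. Pinsker's inequality states that $\mathrm{KL}(p,w)\ge2(p-w)^2$.

\textit{Nonexistence.} If $\sigma=0$, choose $x>0$ with $w_{ij}=\alpha_i/(\alpha_i+\beta_j)$. For $X\sim\mathrm{Beta}(a_i,b_j)$ we have $\mathbb E\ln X=\psi(a_i)-\psi(s_{ij})$, and similarly for $1-X$. So the general term of (\ref{pair}) is $(\alpha_i+\beta_j)\,\mathbb E\,\mathrm{KL}(w_{ij},X)>0$. Hence $q$ never vanishes.

\textit{Existence and bounds.} Let $\sigma>0$, let $\psi(\theta)$ be a subsolution, and take $x=\theta$. By the logarithmic bounds on $\psi$, the general term of (\ref{pair}) is at most
$$
2-s_{ij}\,\mathrm{KL}(a_i/s_{ij},w_{ij})\le2-\frac{2\big(a_i(1-w_{ij})-b_jw_{ij}\big)^2}{s_{ij}} .
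$$
The sum is nonnegative and $s_{ij}\le2\|\theta\|_\infty$. Therefore $\sigma^2\|\theta\|_2^2\le2m\|\theta\|_\infty$, and so $\|\theta\|_\infty\le2m/\sigma^2$. As $T$ is monotone, the points $T^k(y^\circ)$ form an increasing sequence of subsolutions. It is bounded, so it converges to a fixed point that satisfies both stated bounds.

\textit{Uniqueness.} For two fixed points $y,y'$, (\ref{sand}) gives $(I-J(y))(y'-y)\ge0$. Hence $y'\ge y$, and by symmetry $y'=y$.

\textit{Weights with $B$ digits.} The bound $M\le B$ is clear. Let $x=(\alpha,\beta)$ have $\|x\|_\infty=|x_v|=1$, and put $\eta=\max_E|\alpha_i(1-w_{ij})-\beta_jw_{ij}|$. Along an edge of $H$ traversed from $v'$ to $v''$,
$$|x_{v''}-\lambda x_{v'}|\le2^B\eta,\qquad\lambda=\big((1-w_{ij})/w_{ij}\big)^{\pm1},$$
where the sign depends on the direction. Each multiplier $\lambda$ is a ratio of positive integers below $2^B$.

In the complete case, $H$ is bipartite of diameter 3. Suppose that the product $\Pi$ of the multipliers were 1 along every closed walk of length at most 6 from $v$. Then the products along a shortest-path tree rooted at $v$ would give a positive vector that satisfies all the edge relations exactly, contradicting $\sigma>0$. So $\Pi\ne1$ for one such walk, and following it gives
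$$2^{-6B}\le|\Pi-1|=|\Pi x_v-x_v|\le6\cdot2^{6B}\eta .$$
Since $\|x\|_2\le\sqrt{2n}$, the bound on $\sigma$ follows. $\square$

\subsection*{C. Proofs of Theorems~\ref{t2} and~\ref{t3}}

\noindent\textbf{Proof of Theorem~\ref{t2}.} Applying (\ref{sand}) at $\hat y$ with $h=z_k$, we get
\begin{equation}\label{one}
z_{k+1}\ge Pz_k,\qquad e^{z_{k+1}}-\1\le P(e^{z_k}-\1).
\end{equation}
As $P$ is nonnegative, (i) follows by induction.

By (\ref{one}), both $-z_{k+1}$ and $e^{z_{k+1}}-\1$ are at most $P\chi(z_k)$. So $0\le\chi(z_{k+1})\le P\chi(z_k)$. The norm of the self-adjoint operator $P$ is $\rho$, which proves the inequality in (ii). In particular, $\rho^{-k}z_k$ is bounded.

Put $c_k^-=\rho^{-k}\langle\varphi,z_k\rangle$ and $c_k^+=\rho^{-k}\langle\varphi,e^{z_k}-\1\rangle$. By (\ref{one}), $c_k^-$ is nondecreasing and $c_k^+$ is nonincreasing. Their difference tends to 0, because $e^t-1-t=O(t^2)$ near 0. So they have a common limit $c\in[c_0^-,c_0^+]$. For $k\ge j$, (i) gives
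$$P^{k-j}z_j\le z_k\le P^{k-j}(e^{z_j}-\1).$$
The eigenvalue $\rho$ of $P$ is simple, and the others lie in $[0,\rho)$. Hence $\rho^{-k}P^kx\to\langle\varphi,x\rangle\varphi$ for all $x$, and every limit point of $\rho^{-k}z_k$ lies between $c_j^-\varphi$ and $c_j^+\varphi$. Letting $j\to\infty$ shows that $\rho^{-k}z_k\to c\varphi$.

Let $z_0\ne0$. If $z_0\le0$, then $c\le c_0^+<0$; if $z_0\ge0$, then $c\ge c_0^->0$. Since $T$ is convex and monotone, its iterates are convex, so $c$ is a convex function of $z_0$. It takes a negative value on every line parallel to $\1$, and therefore has at most two zeros there. By Fubini's theorem, $c\ne0$ almost everywhere.

Finally, if $c\ne0$, then $\Delta(\theta^{(k+1)})/\Delta(\theta^{(k)})\to\rho$ while $\theta^{(k)}\to\hat\theta$. This proves the optimality in (ii). $\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t3}.} The bound $\Lambda=O(B+\ln n)$ follows from Theorem~\ref{t1}. Note that $\Lambda>1$.

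\textit{The number of $\delta$-steps.} By Proposition~\ref{step}, all the points $y$ of the algorithm are subsolutions and lie below $\hat y$. Write $\omega=\|\hat y-y\|_\infty$. Since $\psi(t)=\psi(1+t)-1/t\ge-1-1/t$, we have $y^\circ\ge-(2M+1)\1$. So initially $\omega=O(\Lambda)$.

If $\|x\|_\infty>\frac13$ in stage 1, then $\omega>\frac13-\frac1{50}$ by (\ref{cert}). By (\ref{prog}), $\omega$ then decreases by at least $1-e^{-\omega}-\frac1{25}>\frac15$. So stage 1 has $O(\Lambda)$ steps. At its end $1-e^{-\omega}\le\frac13+\frac1{50}$, whence $\omega<\frac12$.

In stage 2, (\ref{prog}) and $\omega-1+e^{-\omega}\le\omega^2/2$ show that $\omega\le\eta$ is preserved. By (\ref{rel}), the output has the stated accuracy. This stage has $t\le1+\log_2\log_2(1/\varepsilon)$ steps, and the sum of $\ln(1/\delta)$ over them is $O(\ln(1/\varepsilon))$.

\textit{The number of sweeps.} Throughout, $\omega=O(\Lambda)$, and so $\|y\|_\infty=O(\Lambda)$. As $e^y\le\theta\le\hat\theta$, the quantity
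$$\Lambda'=M+\ln n+\max_v|\ln\theta_v|,$$
which is computable at the current point, is $O(\Lambda)$. By Lemmas~\ref{lu} and~\ref{lK}, all $D_v$, $\kappa_v$ and coefficients of (\ref{L}) lie between $e^{-O(\Lambda')}$ and $e^{O(\Lambda')}$. So do the eigenvalues of $L$, since $\mathrm{diag}(D_v\kappa_v)\preceq L\preceq D$. Also, $\|q\|_2\le e^{O(\Lambda')}$.

The recursion (\ref{sweep}) multiplies $x-h$ by $I-S^{-1}L$. This matrix is self-adjoint for the inner product given by $L$, and its spectrum lies in $[0,39/40]$ by Proposition~\ref{prec}. After $k$ executions, therefore,
$$|(I-J)x-q|\le e^{O(\Lambda')}(39/40)^k\,\kappa .$$
So a $\delta$-step takes $O(\Lambda+\ln(1/\delta))$ sweeps. The total is $O(\Lambda^2+\Lambda t+\ln(1/\varepsilon))$. As $\Lambda t\le\Lambda^2+t^2$ and $t^2=O(\ln(1/\varepsilon))$, part (i) follows.

\textit{Faster sweeps.} The quadratic cost comes only from sums involving the two matrices $(F(a_i+b_j))_{i,j}$, where $F=\psi$ or $F=\psi'$. Fix a $\delta$-step and put $\tau=\delta e^{-C\Lambda'}$, where $C$ is a sufficiently large absolute constant. Cover $[\min_jb_j,\max_jb_j]$ by $O(\Lambda')$ consecutive intervals $[\xi,3\xi/2)$, starting at $\xi=\min_jb_j$. On each of them, interpolate $b\mapsto F(a_i+b)$ at $N$ equally spaced nodes that do not depend on $i$.

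For $s\ge\xi$, the polygamma series give
$$\frac{|\psi^{(N)}(s)|}{N!}\le\xi^{1-N}\psi'(\xi),\qquad\frac{|\psi^{(N+1)}(s)|}{N!}\le(N+1)\xi^{-N}\psi'(\xi).$$
By the Lagrange remainder formula, the interpolation error is at most $(\xi+N+1)\psi'(\xi)2^{-N}$. This is at most $\tau$ for a suitable $N=O(\Lambda'+\ln(1/\delta))$.

Put $\ell=\Lambda+\ln(1/\varepsilon)$. There are $O(\Lambda'N)=O(\ell^2)$ nodes. Each approximating matrix is the product of an $n\times O(\ell^2)$ matrix of values $F(a_i+\text{node})$ and an $O(\ell^2)\times n$ matrix of values of the Lagrange basis polynomials at the $b_j$'s. The factors and the diagonal of their product can be computed in $O(n\ell^2)$ operations. A vector can be multiplied by the product or its transpose, with the diagonal removed, at the same cost. Sorting takes $O(n\ln n)=O(n\ell)$ operations.

\textit{The effect of the approximation.} Define $\tilde q,\tilde J,\tilde\kappa,\tilde L,\tilde S$ by the earlier formulas, using the approximations of $\psi(a_i+b_j)$ and $\psi'(a_i+b_j)=1/u(a_i+b_j)$. All entries change by at most $\tau e^{O(\Lambda')}$, and the algebraic identity (\ref{L}) remains valid for $\tilde L$. For large $C$, the $\kappa_v$'s and the edge coefficients in (\ref{L}) change by a factor between $1/2$ and 2. The proof of Proposition~\ref{prec} then gives
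$$\tilde L\preceq2\tilde S\preceq160\tilde L .$$

Run (\ref{sweep}) with $2\tilde S,\tilde L,\tilde q$ in place of $S,L,q$, until
$$|(I-\tilde J)x-\tilde q|\le\delta\tilde\kappa/4 .$$
As before, this takes $O(\Lambda+\ln(1/\delta))$ sweeps. The error does not increase in the $\tilde L$-norm, so $\|x\|_2\le e^{O(\Lambda')}$ throughout. Hence the final $x$ satisfies
$$|(I-J)x-q|\le\delta\kappa/2+\tau e^{O(\Lambda')}\1\le\delta\kappa$$
if $C$ is large enough. This is the exact condition (\ref{test}), so the count of $\delta$-steps and the accuracy of the output are unaffected. There are $O(\ell^2)$ sweeps, each now costing $O(n\ell^2)$ operations, which proves (ii). $\square$

\end{document}
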